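# Which Solution Does Richardson–Lucy Select? Implicit Bias, Maximum Entropy and Spurious Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which solution the Richardson–Lucy (EM) iteration selects when a nonnegative linear system has many, a question posed by Byrne. We show that the limit is the entropic projection of an effective initialisation, obtained by shrinking each pixel by a gain accumulated along the trajectory. This correction cannot be removed: unless all non-uniqueness comes from repeated columns, the limit map is not a Bregman projection for any potential. We then determine how far the algorithm can be from maximising entropy. Start from the flat image on $d$ pixels, and suppose that some solution has entropy at least $\ln d-K$. Then the limit has entropy at least $(e^{-K}-o(1))\ln d$, and the constant $e^{-K}$ is optimal for every $K>0$.

## 1 Introduction

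The iteration of Richardson (1972) and Lucy (1974) is a standard method for recovering a nonnegative signal from linear measurements. It is the EM algorithm for emission tomography (Shepp and Vardi, 1982) and for the weights of a mixture. It always converges to a maximum-likelihood solution (Csiszár and Tusnády, 1984; Vardi et al., 1985). When there are more pixels than detectors, however, these solutions can form a large polytope, and the algorithm chooses among them.

For a closely related method, generalised iterative scaling or SMART, the choice is understood. It returns the solution nearest to the starting point in relative entropy (Darroch and Ratcliff, 1972; Byrne, 1993). For EM, Byrne (2014) lists the corresponding question as open: *which solution is produced, and how does it depend on the starting point?*

We approach this question with an idea from the theory of neural networks. Even et al. (2023) showed that gradient descent on a diagonal linear network is exactly a mirror descent whose potential changes at each step. The second-order terms of the update accumulate in a *gain vector*, which acts by shrinking the initialisation. EM has the same structure, and its gain can be computed, bounded and made large by design.

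### 1.1 Main results and paper organisation

Section 2 introduces the setting, and Section 3 states three theorems.

- Theorem 1 gives **the regularised problem that the EM limit solves**, for all data and all starting points.
- Theorem 2 **classifies the matrices for which the limit is a Bregman projection**. Only the trivial ones qualify.
- Theorem 3 gives **the sharp worst-case loss of entropy**. EM can put 99% of the mass on $d^{o(1)}$ pixels although some solution is within five nats of the flat image.

Section 4 analyses the scale and the shape of the gain, and Section 5 describes the worst-case instances. Complete proofs are in the Appendix.

### 1.2 Related works

**The limit of EM.** The closest earlier result is inequality (F3) below, which implies that the limit is no further from any solution than the starting point is. To our knowledge, it was the only general quantitative constraint on the selected solution. Theorem 3 shows that the entropy bound it yields cannot be improved. Spiky reconstructions are known for inconsistent data, where the maximum-likelihood solutions are themselves sparse (Byrne, 1993; Pouchol and Verdier, 2020). Our spikes arise with exact data and are chosen by the algorithm.

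**EM as mirror descent.** Helmbold et al. (1997) viewed EM as a first-order approximation of the exponentiated gradient method. EM is also a mirror descent with a fixed potential, either in natural parameters or over joint distributions (Kunstner et al., 2021; Aubin-Frankowski et al., 2022; Clerc et al., 2026). These descriptions yield rates and extensions of the algorithm, but they do not identify the selected solution.

**Implicit bias.** On underdetermined linear problems, mirror descent selects a Bregman projection (Gunasekar et al., 2018). We take time-varying potentials, the effective initialisation, and the distinction between the scale and the shape of the gain from Even et al. (2023). Our proof of Theorem 2 tests the transitivity of Bregman projections, a property central to the axioms of Csiszár (1991).

## 2 Setup and preliminaries

**Notations.** Products $\odot$, quotients, powers and logarithms of vectors are taken coordinatewise. The probability simplex of $\mathbb R^d$ is $\Delta$, and
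$$\mathrm{KL}(a\|b)=\sum_j\big(a_j\ln(a_j/b_j)-a_j+b_j\big).$$
The entropy of $x\in\Delta$ is $\ln d-\mathrm{KL}(x\|\mathbf 1/d)$. The Bregman divergence of $h$ is $D_h(a,b)=h(a)-h(b)-\langle\nabla h(b),a-b\rangle$.

**The inverse problem.** Let $P\in\mathbb R_{\ge0}^{n\times d}$ have no zero row and have columns summing to one. Rows are *detectors* and columns are *pixels*. The data $y\in\mathbb R^n_{>0}$ sum to one. Both normalisations can be arranged by rescaling. Set
$$\mathcal L(x)=\mathrm{KL}(y\|Px),\qquad \mathcal S=\operatorname*{argmin}_{x\in\Delta}\mathcal L(x).$$
By strict convexity, $Px$ is the same for all *solutions* $x\in\mathcal S$. The data are *consistent* if this common value is $y$. The row space $\mathcal R=(\ker P)^\perp$ contains $\mathbf 1$.

**The EM iteration.** From a positive $x^0\in\Delta$, let
$$\rho^k=\frac{y}{Px^k},\qquad r^k=P^\top\rho^k,\qquad x^{k+1}=x^k\odot r^k. \tag{1}$$
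The iterates are positive and lie in $\Delta$, and $\nabla\mathcal L(x^k)=\mathbf 1-r^k$. We use three classical facts (Cover, 1984; Csiszár and Tusnády, 1984; Vardi et al., 1985; see also Byrne, 2014).

- **(F1)** The iterates converge to some $x^\infty\in\mathcal S$.
- **(F2)** $\mathcal L(x^k)-\mathcal L(x^{k+1})\ge \mathrm{KL}(x^{k+1}\|x^k)$.
- **(F3)** For every $x^\star\in\mathcal S$, $\ \mathrm{KL}(x^\star\|x^k)-\mathrm{KL}(x^\star\|x^{k+1})\ge\mathcal L(x^k)-\mathcal L(x^\star)\ge0$.

In particular, $\mathrm{KL}(x^\star\|x^\infty)\le \mathrm{KL}(x^\star\|x^k)$ for all $k$.

**The maximum-entropy solution.** We compare $x^\infty$ with
$$x^{\rm ME}=\operatorname*{argmin}_{x\in\mathcal S}\mathrm{KL}(x\|x^0),\qquad K=\mathrm{KL}(x^{\rm ME}\|x^0).$$

## 3 Implicit bias of EM

### 3.1 Warmup: continuous time

Iteration (1) is the Euler scheme with unit stepsize for $\dot x=-x\odot\nabla\mathcal L(x)$. Along this flow, $\ln(x/x^0)$ stays in $\mathcal R$. For a positive solution, membership in $\mathcal R$ is exactly the optimality condition that defines $x^{\rm ME}$.

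The unit stepsize breaks this conservation law. Consider
$$P=\begin{pmatrix}1&1/2&0\\0&1/2&1\end{pmatrix}. \tag{2}$$
The flow preserves $x_1x_3/x_2^2$. An EM step multiplies this quantity by $1-\big(\frac{\rho_1-\rho_2}{\rho_1+\rho_2}\big)^2$.

### 3.2 The selected solution

Let $q(r)=r-1-\ln r\ge0$, and define the **gain**
$$G^k=\sum_{l<k}q(r^l),\qquad G=\lim_{k\to\infty}G^k\in[0,\infty]^d.$$

**Theorem 1 (Implicit bias of EM).** *The gain is finite on the support of every solution. With the convention $0\cdot\infty=0$, every $x\in\mathcal S$ satisfies*
$$\mathrm{KL}(x\|x^0)+\langle G,x\rangle=\mathrm{KL}(x^\infty\|x^0)+\langle G,x^\infty\rangle+\mathrm{KL}(x\|x^\infty).$$
*Hence $x^\infty$ is the unique minimiser over $\mathcal S$ of $\mathrm{KL}(\cdot\|\alpha^\infty)$, where $\alpha^\infty=x^0\odot e^{-G}$ is the effective initialisation.*

**The penalty depends on the trajectory.** As in Even et al. (2023), this is not a closed formula for the limit. It is useful because $G$ is nonnegative and of second order in the gradients. The next theorem uses it to rule out a description of the kind available for SMART.

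**Theorem 2 (EM is a projection only in trivial cases).** *For a given $P$, the following are equivalent.*

1. *The distinct columns of $P$ are linearly independent.*
2. *For every $x^0$ and all consistent data, $x^\infty=x^{\rm ME}$.*
3. *For some $x^0$ and all consistent data, $x^\infty=x^{\rm ME}$.*
4. *There is a differentiable, strictly convex $h$ on $\mathbb R^d_{>0}$ with the following property. Whenever $Px=y$ has a positive solution, and for every $x^0$, the limit $x^\infty$ minimises $D_h(\cdot,x^0)$ over the positive solutions.*

The potential $h$ may depend on $P$. If the criterion is not allowed to depend on $P$, its form is irrelevant.

**Corollary 1.** *Suppose that the distinct columns of $P$ are linearly dependent. For every $x^0$ there are consistent data $y$, and a second problem with the same solution set, for which the two EM limits differ. Hence no criterion $R(x,x^0)$ always has the EM limit as its unique minimiser over $\mathcal S$.*

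### 3.3 Distance from maximum entropy

**Theorem 3 (Sharp entropy bound).**

*(i) If $M=\ln(1/\min_jx^0_j)>1$, then*
$$\mathrm{KL}(x^\infty\|x^0)\le(1-e^{-K})\,\frac{M^2}{M-1-\ln M}.$$

*(ii) Fix $K_0>0$ and $0<\mu<1-e^{-K_0}$, and let $x^0=\mathbf 1/d$. For every large $d$ there is a consistent problem with $K\le K_0$ such that, as $d\to\infty$:*

- *some solution is at $\ell_1$-distance $o(1)$ from $x^0$;*
- *the limit $x^\infty$ puts mass $\mu+o(1)$ on a set of $d^{o(1)}$ pixels.*

Part (i) follows quickly from (F3). The main work is the matching construction in (ii).

**Corollary 2.** *Consider all problems with $d$ pixels and the flat start, and let $d\to\infty$. For fixed $K_0>0$, the infimum of the entropy of $x^\infty$ subject to $K\le K_0$ is*
$$(e^{-K_0}+o(1))\ln d.$$
*The supremum of $\mathrm{KL}(x^\infty\|x^0)/K$ over problems with $K>0$ is $(1+o(1))\ln d$.*

### 3.4 Sketch of proof: a mirror descent with a moving potential

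Set $h_k=\mathrm{KL}(\cdot\,\|\,x^0\odot e^{-G^k})$.

**Proposition 1.** *The EM iterates satisfy $\nabla h_{k+1}(x^{k+1})=\nabla h_k(x^k)-\nabla\mathcal L(x^k)$. Equivalently,*
$$\ln\frac{x^k}{x^0}+G^k=\sum_{l<k}(r^l-\mathbf 1)=P^\top\sum_{l<k}(\rho^l-\mathbf 1)\in\mathcal R. \tag{3}$$

Theorem 1 is the limit of (3). For Theorem 2, we change the data, run EM to convergence, restore the data and run EM again. A Bregman projection would return to its starting point, whereas the gains of the two runs add up. For Theorem 3(ii), we build pixels whose large gain keeps them negligible long after the flow would have activated them.

## 4 Analysis of the gain

In this section the data are consistent.

### 4.1 The scale of the gain is controlled by the contrast

Let $\chi_k^2=\sum_i(Px^k)_i(\rho_i^k-1)^2$. The *contrast* of a positive matrix is $\Lambda=\max_{i,j,j'}P_{ij}/P_{ij'}$.

**Proposition 2.** *We have*
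$$\mathrm{KL}(x^\infty\|x^0)+\langle G,x^\infty\rangle=\sum_k\chi^2_k.$$
*If $P$ is positive with contrast $\Lambda$, then $\mathrm{KL}(x^\infty\|x^0)\le(1+\Lambda)K$. If moreover $\Lambda\le2$, then $\mathrm{KL}(x^\infty\|x^0)\le(1+(\Lambda-1)^2)K$.*

**Low contrast gives nearly maximal entropy.** These bounds depend neither on the dimension nor on the conditioning of $P$. The behaviour in Theorem 3(ii) therefore requires detectors that are far more sensitive to some pixels than to others.

### 4.2 The shape of the gain determines the bias

Fix a positive $\bar x\in\Delta$ and define
$$Av=P^\top\frac{P(\bar x\odot v)}{P\bar x}.$$
The matrix $A$ is stochastic and has range $\mathcal R$. It is self-adjoint and positive semidefinite for $\langle v,v'\rangle_{\bar x}=\sum_j\bar x_jv_jv'_j$. So $\mathcal R$ has an orthonormal eigenbasis $u_0=\mathbf 1,u_1,u_2,\dots$, with eigenvalues $\lambda_a\in(0,1]$. For $v=\sum_{a\ge1}v_au_a$, set
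$$Q(v)=\sum_{k\ge0}\big(A(I-A)^kv\big)^2=\sum_{a,b\ge1}\frac{\lambda_a\lambda_b\,v_av_b}{\lambda_a+\lambda_b-\lambda_a\lambda_b}\;u_a\odot u_b. \tag{4}$$
Let $\Pi$ be the orthogonal projection onto the complement of $\mathcal R$ for this inner product.

**Proposition 3.** *Let $x^0=\bar x$ and $y=P(\bar x\odot(\mathbf 1+\varepsilon v))$. As $\varepsilon\to0$,*
$$G=\tfrac{\varepsilon^2}{2}Q(v)+o(\varepsilon^2),\qquad x^\infty=x^{\rm ME}-\tfrac{\varepsilon^2}{2}\,\bar x\odot\Pi Q(v)+o(\varepsilon^2).$$

**Only the part of the gain outside the row space matters.** For the matrix (2), with $\bar x=\mathbf 1/3$ and $v=(1,0,-1)$, we obtain $x^\infty-x^{\rm ME}=\frac{\varepsilon^2}{36}(-1,2,-1)+o(\varepsilon^2)$. EM penalises the two pixels that had to move.

## 5 Spurious sources: the detectors' point of view

*This section is an informal guide to the proof in Appendix D.*

The instance has a large background, a few *hot* pixels of total mass $m$, and helper pixels of negligible mass. The hot pixels and each helper have a private detector, which they share only with a very faint *twin*. When that detector has a large ratio $\rho$, the logarithm of the twin grows by $\ln\rho$ per step, whereas the flow would give it the rate $\rho-1$. The difference is the gain, and it keeps the twin dormant.

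**First phase: seeding.** While its twin is dormant, a pixel receives almost the whole count of its private detector, however faint the pixel was. One step therefore raises $m$ from $d^{-1+o(1)}$ to $(\ln d)^{-1-o(1)}$.

**Second phase: a ratchet.** Further detectors have thresholds $\mu_s$. Detector $s$ pushes the background down while $m<\mu_s$. Once $m>\mu_s$, a slack pixel fills the gap and the detector becomes neutral. The slack reacts quickly because its private detector has kept it from sinking.

A nearly flat solution also exists, but it relies on one particular twin. To stay dormant, this twin must start faint, which costs that solution about $\mu_s$ nats per unit of push from detector $s$. We arrange for the push to come from thresholds $\mu_s\approx m$. Since $\dot m\approx m(1-m)\times\text{push}$, the total cost is about
$$\int_0^\mu \frac{dm}{1-m}=\ln\frac1{1-\mu}.$$

**Last phase: convergence.** When $m\approx\mu$, the iterate is close in relative entropy to a spiky solution. By (F3) it stays close forever.

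## Conclusion

The EM limit is the entropic projection of a shrunken initialisation. The shrinkage changes the selected solution for every matrix with nontrivial non-uniqueness. It is mild at low contrast, and in the worst case it leaves exactly the fraction $e^{-K}$ of the entropy. Our extremal matrices are built for the purpose, and we do not claim that physical blur operators attain this bound.

---

**Organisation of the Appendix.**

1. Appendix A proves Propositions 1 and 2 and Theorem 1.
2. Appendix B proves Proposition 3, Theorem 2 and Corollary 1.
3. Appendix C proves Theorem 3(i).
4. Appendix D proves Theorem 3(ii) and Corollary 2.

## A The mirror descent recursion and its consequences

**Proof of Proposition 1.** We have $\nabla h_k(x^k)=\ln(x^k/x^0)+G^k$. This vanishes at $k=0$, and its increment is $\ln r^k+q(r^k)=r^k-\mathbf 1$. Finally, $P^\top\mathbf 1=\mathbf 1$. ∎

**Proof of Theorem 1.** By (F3), $\mathrm{KL}(x\|x^\infty)<\infty$ for each $x\in\mathcal S$. So every solution is supported within the support of $x^\infty$.

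Let $x^\infty_j>0$. Then $\inf_kx^k_j>0$ and $r_j^k\to1$. Summing (F2) gives
$$\sum_kx_j^k\,(r^k_j\ln r^k_j-r^k_j+1)<\infty.$$
Both $r\ln r-r+1$ and $q(r)$ are equivalent to $(r-1)^2/2$ as $r\to1$. Hence $G_j<\infty$.

For $x\in\mathcal S$, the vector $x-x^\infty$ lies in $\ker P$. Pair it with (3) and let $k\to\infty$, working on the support of $x^\infty$:
$$\langle x,\ln(x^\infty/x^0)+G\rangle=\langle x^\infty,\ln(x^\infty/x^0)+G\rangle.$$
Since $\langle x,\ln(x^\infty/x^0)\rangle=\mathrm{KL}(x\|x^0)-\mathrm{KL}(x\|x^\infty)$, this is the stated identity. On $\mathcal S$, the function $\mathrm{KL}(x\|\alpha^\infty)$ differs from $\mathrm{KL}(x\|x^0)+\langle G,x\rangle$ by a constant. ∎

**Proof of Proposition 2.** For $x\in\mathcal S$ we have $\langle x,r^k-\mathbf 1\rangle=\langle y,\rho^k-\mathbf 1\rangle=\chi_k^2$. Pairing (3) with $x$ therefore gives
$$\Sigma:=\sum_k\chi_k^2=\mathrm{KL}(x\|x^0)-\mathrm{KL}(x\|x^\infty)+\langle G,x\rangle<\infty. \tag{5}$$
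The choice $x=x^\infty$ proves the identity and shows that $\mathrm{KL}(x^\infty\|x^0)\le\Sigma$.

Suppose the contrast is $\Lambda$. Then $\rho_i^k$, $r^k_j$ and $P_{ij}/(Px^k)_i$ all lie in $[1/\Lambda,\Lambda]$. The elementary inequality behind Pinsker's,
$$3(\rho-1)^2\le(2\rho+4)(\rho\ln\rho-\rho+1),$$
gives $\chi_k^2\le(1+\Lambda)\mathcal L(x^k)$. By (F3), $\sum_k\mathcal L(x^k)\le K$. This proves the first bound.

For the second, write $r^k_j-1=\sum_i(P_{ij}-(Px^k)_i)(\rho^k_i-1)$. A random variable with mean one and values in $[1/\Lambda,\Lambda]$ has variance at most $(\Lambda-1)^2/\Lambda$. Cauchy–Schwarz thus gives $(r_j^k-1)^2\le(\Lambda-1)^2\chi_k^2/\Lambda$. Since $q(r)\le(r-1)^2/(2\min(r,1))$, we get $G_j\le\frac12(\Lambda-1)^2\Sigma$. Taking $x=x^{\rm ME}$ in (5) yields
$$\Sigma\le K+\tfrac12(\Lambda-1)^2\Sigma.$$
We conclude with $(1-t/2)^{-1}\le1+t$ for $t\in[0,1]$. ∎

## B Second-order expansion and proof of Theorem 2

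**Lemma 1.** *Fix $\bar x$ and $v$ as in Section 4.2. Consider a family of runs in which $x^0,x^\star\in\Delta$ are both $\bar x+O(\varepsilon)$, $y=Px^\star$, and $y-Px^0=\pm\varepsilon P(\bar x\odot v)$. Then $x^\infty=\bar x+O(\varepsilon)$ and $G=\frac{\varepsilon^2}2Q(v)+o(\varepsilon^2)$.*

*Proof.* By (F3) and Pinsker's inequality, $x^k=\bar x+O(\varepsilon)$ uniformly in $k$. Hence $\rho^k-\mathbf 1$ and $e^k:=r^k-\mathbf 1$ are uniformly $O(\varepsilon)$. It follows that
$$e^k=P^\top\frac{y-Px^k}{P\bar x}+O(\varepsilon^2),\qquad Px^{k+1}=Px^k+P(\bar x\odot e^k)+O(\varepsilon^2).$$
So $e^0=\pm\varepsilon Av+O(\varepsilon^2)$ and $e^{k+1}=(I-A)e^k+O(\varepsilon^2)$. For each fixed $k$, this gives
$$q(r^k)/\varepsilon^2\to\tfrac12\big(A(I-A)^kv\big)^2.$$

It remains to dominate the series. Below, constants are independent of $k$ and of small $\varepsilon$. Both $\mathcal L(x^k)$ and $\chi^2_k$ are comparable to $\|y-Px^k\|^2$, while $\mathrm{KL}(x^{k+1}\|x^k)$ is comparable to $\|e^k\|^2$. Let $P^\dagger$ be the pseudoinverse of $P$. Since $e^k\in\mathcal R$,
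$$\chi_k^2=\langle x^\star-x^k,e^k\rangle=\langle P^\dagger(y-Px^k),e^k\rangle\le C\|y-Px^k\|\,\|e^k\|.$$
Together with (F2), this gives
$$\mathcal L(x^k)\le C'\|e^k\|^2\le C''\big(\mathcal L(x^k)-\mathcal L(x^{k+1})\big).$$
Therefore $\mathcal L(x^k)$, $\|e^k\|^2$ and $q(r^k)$ are $O(\varepsilon^2\gamma^k)$ for some $\gamma<1$. Dominated convergence concludes the proof. ∎

**Proof of Proposition 3.** Lemma 1 gives the expansion of $G$. Since $K=O(\varepsilon^2)$, we have $x^{\rm ME}=\bar x+O(\varepsilon)$. In particular $x^{\rm ME}$ is positive, so $\ln(x^{\rm ME}/\bar x)\in\mathcal R$. By (3),
$$\ln(x^\infty/x^{\rm ME})+G\in\mathcal R.$$
The vector $z=(x^\infty-x^{\rm ME})/\bar x$ satisfies $\Pi z=z$ and $\ln(x^\infty/x^{\rm ME})=z+O(\varepsilon\|z\|)$. Applying $\Pi$ gives $z+O(\varepsilon\|z\|)=-\Pi G$, and the claim follows. ∎

**Proof of Theorem 2.** *(1 ⇒ 2).* The equation $Px=y$ fixes the total mass of each class of equal columns. EM divides this mass in proportion to $x^0$, because equal columns have equal multipliers. So does $x^{\rm ME}$, by the log-sum inequality.

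*(2 ⇒ 3) and (2 ⇒ 4).* These are immediate, with $h(x)=\sum_jx_j\ln x_j$.

*Each of 3 and 4 implies that $Q(v)\in\mathcal R$ for all $v$.* Under 3, take $\bar x=x^0$. Proposition 3 then gives $\Pi Q(v)=0$.

Under 4, take any positive $\bar x\in\Delta$. Let $x'$ be the limit from $\bar x$ with data $P(\bar x\odot(\mathbf 1+\varepsilon v))$. Let $x''$ be the limit from $x'$ with data $P\bar x$. Lemma 1 applies to both runs. So both limits are positive for small $\varepsilon$, and the two gains satisfy
$$G'+G''=\varepsilon^2Q(v)+o(\varepsilon^2).$$
By optimality, $\nabla h(x')-\nabla h(\bar x)$ and $\nabla h(x'')-\nabla h(x')$ lie in $\mathcal R$. Since $x''-\bar x\in\ker P$,
$$\langle\nabla h(x'')-\nabla h(\bar x),x''-\bar x\rangle=0.$$
Strict convexity forces $x''=\bar x$. Adding the limits of (3) for the two runs gives $G'+G''\in\mathcal R$. Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $Q(v)\in\mathcal R$.

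*This property implies 1.* Take $v=u_a$ and $v=u_a+u_b$ in (4). The coefficients are positive, so $u_a\odot u_b\in\mathcal R$ for all $a,b$. Thus $\mathcal R$ contains $\mathbf 1$ and is closed under products. The rows of $P$ separate distinct columns, so by polynomial interpolation $\mathcal R$ contains the indicator of each class of equal columns. The rank of $P$ therefore equals the number of classes. ∎

**Proof of Corollary 1.** By Theorem 2, there are consistent data $y$ with $x^\infty\ne x^{\rm ME}$. For $0<t<1$, set
$$P_t=tP+\tfrac{1-t}{n}\mathbf 1\mathbf 1^\top,\qquad y_t=ty+\tfrac{1-t}n\mathbf 1.$$
This problem has the same solution set, and its contrast tends to $1$ as $t\to0$. By Proposition 2, its limit $x_t^\infty$ satisfies $\mathrm{KL}(x^\infty_t\|x^0)\to K$. Since $\mathcal S$ is compact and the minimiser is unique, $x_t^\infty\to x^{\rm ME}$. Hence $x_t^\infty\ne x^\infty$ for small $t$. ∎

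## C Proof of Theorem 3(i)

We compare two $f$-divergences on a bounded range, a standard device (Sason and Verdú, 2016). Set $a=1-(\ln M)/M\in(0,1)$ and $t_j=x^\infty_j/x^0_j\in[0,e^M]$. Jensen's inequality under $x^{\rm ME}$, followed by (F3), gives
$$\ln\sum_jx^0_jt_j^a\ge-(1-a)\,\mathrm{KL}(x^{\rm ME}\|x^0)-a\,\mathrm{KL}(x^{\rm ME}\|x^\infty)\ge-K.$$
Let $\varphi_a(t)=at+1-a-t^a$ and $\varphi(t)=t\ln t-t+1$. Then
$$\sum_jx_j^0\varphi_a(t_j)\le1-e^{-K},\qquad \sum_jx^0_j\varphi(t_j)=\mathrm{KL}(x^\infty\|x^0).$$
It suffices to prove that $D=C\varphi_a-\varphi\ge0$ on $[0,e^M]$, where $C=M^2/(M-1-\ln M)$.

We have $\varphi_a(e^M)\ge e^M(M-1-\ln M)/M$ and $\varphi(e^M)\le Me^M$, so $D(e^M)\ge0$. Also $D(1)=D'(1)=0$. The second derivative
$$D''(t)=t^{-1}\big(Ca(1-a)t^{a-1}-1\big)$$
changes sign once, from positive to negative, at some $t_0$. If $t_0\le1$, then $D(e^M)<0$, which is false. So $t_0>1$, and $D\ge0$ on $[0,t_0]$ by convexity. If $t_0<e^M$, concavity gives $D\ge0$ on $[t_0,e^M]$. ∎

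## D Proof of Theorem 3(ii) and Corollary 2

### D.1 The instance

**Parameters.** Choose $\eta\in(0,1)$ such that
$$K_1:=(1+\eta)^4\ln\frac1{1-\mu}<K_0.$$
Define $p\in(0,1)$ and $\ell=\ln(1/p)$ by $\ln d=\ell^3/p$, so that $p\to0$ as $d\to\infty$. Set
$$\kappa=\sqrt p,\qquad\delta=\ell^{-4},\qquad T=\lfloor\ell/p\rfloor,\qquad E=e^{-3\ell^2/p}.$$
We write $\tilde O(b)$ for a quantity bounded in absolute value by $C\ell^Cb$, where $C$ depends only on $\mu$ and $\eta$. All estimates hold for large $d$, uniformly in time and in the index $s$.

The thresholds and weights are
$$\mu_s=\mu(1+\eta)^{-s},\qquad w_s=(32/\eta^2)^s,\qquad 0\le s\le N,$$
where $N$ is the largest index with $\mu_N\ge\delta$. Since $N=O(\ln\ell)$, both $W=\sum_sw_s$ and $W'=\sum_sw_s\mu_s$ are $\tilde O(1)$. Let $\theta=(1-\delta p)/(1-pW)$, so that $1\le\theta\le1+\tilde O(p)$.

**Pixels and detectors.** The pixels form classes with equal columns: the background $B$, the hot class $H$, a holder $U$, slacks $V_s$, and twins $H',U',V'_s$. Each letter also denotes a rescaled mass of its class. Each detector $i$ has a count $\hat y_i$ and a linear form $\sum_Xa_{iX}X$.

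| Detector | Count $\hat y_i$ | Linear form |
|---|---|---|
| main | $1-pW$ | $B+\theta H$ |
| threshold $s$ | $pw_s$ | $B+\mu_sU+V_s$ |
| private to $H$ | $\delta p$ | $H+H'$ |
| private to $U$ | $\kappa(1-\kappa W')$ | $U+U'$ |
| private to $V_s$ | $p^2w_s/(1-p)$ | $V_s+V_s'$ |

Let $Z=\sum_i\hat y_i=1+\kappa+\tilde O(p)$ and $\sigma_X=\sum_i\hat y_ia_{iX}$. Then
$$\sigma_B=\sigma_H=1,\qquad\sigma_U=\kappa,\qquad\sigma_{V_s}=\frac{pw_s}{1-p},$$
and the scale $\sigma$ of a twin is the count of its detector.

The data are $y=\hat y/Z$, and each pixel of class $X$ has the column $(\hat y_ia_{iX}/\sigma_X)_i$. We only consider images that are constant on classes, and we write the mass of class $X$ as $\sigma_XX/Z$. With this scaling, $\rho_i$ is the reciprocal of the $i$-th linear form.

**Two solutions.** All the forms equal one at each of the following nonnegative points.

- $x^\flat$: $\ B=1$, $\ H=U=V_s=0$, and all twins equal to $1$.
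- $x^\sharp$: $\ B=1-\theta\mu$, $\ H=\mu$, $\ U=1$, $\ V_s=\theta\mu-\mu_s$, and $X'=1-X$ for each twin.

**Class sizes.** Prescribe the approximate initial values
$$\hat U=1,\quad\hat V_s=\tfrac12,\quad\hat H=\frac{E^{-2}}{d},\quad\hat H'=\frac{E^{-1}}{d},\quad\hat V'_s=E,\quad\hat U'=e^{-K_1/\kappa}.$$
Give each class $X\ne B$ exactly $d_X=\lceil d\sigma_X\hat X/Z\rceil$ pixels. This uses $o(d)$ pixels, and the rest go to $B$.

Since $\sigma_X\ge p^2$ and $d\hat X\ge1/E$, each number being rounded exceeds $1/p$. The flat start therefore satisfies
$$\hat X\le X_0\le(1+p)\hat X\quad(X\ne B),\qquad B_0=Z-\sum_{X\ne B}\sigma_XX_0=1+\tilde O(p).$$
Moreover, $d_H\le2E^{-2}=d^{o(1)}$.

**The nearly flat solution.** The twins $H'$ and $V_s'$ start at values of at least $1/d$, and
$$\Big(\sigma_{H'}+\sum_s\sigma_{V'_s}\Big)\ln d=\delta\ell^3+\tilde O(p)=o(1). \tag{6}$$
Hence
$$K\le\mathrm{KL}(x^\flat\|x^0)=\frac{\sigma_{U'}}Z\ln\frac1{U'_0}+o(1)\le K_1+o(1)\le K_0.$$
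Both $x^\flat$ and $x^0$ spread mass $1-o(1)$ evenly over $B$, so $\|x^\flat-x^0\|_1=o(1)$. It remains to show that $\|x^\infty-x^\sharp\|_1=o(1)$.

### D.2 The cost of the ratchet

For $t\in[0,1]$, define
$$f_s(t)=w_s\frac{(\mu_s-t)_+}{1+\mu_s-t},\qquad f=\sum_sf_s,\qquad c=\sum_s\mu_sf_s,$$
$$\xi(t)=t(1-t)f(t)+\delta(1-t)^2,\qquad\Psi(m)=\int_0^{\min(m,\mu)}\frac{c(t)}{\xi(t)}\,dt.$$

**Lemma 2.** *We have $\Psi'\xi=c$. Both $\Psi'$ and its Lipschitz constant are $\tilde O(1)$. Moreover,*
$$\Psi(1)\le(1+\eta)^3\ln\frac1{1-\mu}+o(1).$$

*Proof.* The functions $c$ and $\xi$, and their Lipschitz constants, are $\tilde O(1)$. Also $c=0$ on $[\mu,1]$, and $\xi\ge\delta(1-\mu)^2$ on $[0,\mu]$. This gives the claims about $\Psi'$.

Let $\bar t=\max(t,\delta)$. We show that
$$c(t)\le(1+\eta)^3\,\bar t\,f(t). \tag{7}$$
Let $a$ be the least index with $\mu_a\le(1+\eta)^2\bar t$. It exists because $\mu_N<(1+\eta)\delta$. The indices $s\ge a$ contribute at most $\mu_af(t)$ to $c(t)$.

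If $a>0$, then $\mu_a>(1+\eta)\bar t$, so $f_a(t)\ge\eta w_a\mu_a/4$. Using $f_s\le w_s\mu_s$ and $(1+\eta)^2\le4$, we get
$$\sum_{s<a}\mu_sf_s(t)\le w_a\mu_a^2\sum_{i\ge1}(\eta^2/8)^i\le\frac{\eta^2}4w_a\mu_a^2\le\eta\mu_af(t).$$
This proves (7).

On $[\delta,\mu]$, inequality (7) gives $c/\xi\le(1+\eta)^3/(1-t)$. On $[0,\delta]$ we have $c\le8\delta f$, $\ \xi\ge(tf+\delta)/4$ and $f\le W$. Therefore
$$\int_0^\delta\frac c\xi\le\int_0^\delta\frac{32\,\delta W}{tW+\delta}\,dt=32\,\delta\ln(1+W)=o(1).\qquad∎$$

### D.3 The trajectory up to time $T$

Write $\rho_*=1/(B+\theta H)$, $\ g_s=B+\mu_sU$ and $\rho_s=1/(g_s+V_s)$. With a superscript $+$ denoting the next iterate, (1) reads
$$\begin{aligned}
B^+&=(1-pW)B\rho_*+p\textstyle\sum_sw_sB\rho_s,\\
H^+&=(1-\delta p)H\rho_*+\delta p\,\tfrac{H}{H+H'},\\
U^+&=(1-\kappa W')\tfrac U{U+U'}+\kappa\textstyle\sum_sw_s\mu_sU\rho_s,\\
V_s^+&=(1-p)V_s\rho_s+p\,\tfrac{V_s}{V_s+V_s'},\\
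(X')^+&=\tfrac{X'}{X+X'}\quad\text{for each twin.}
\end{aligned} \tag{8}$$
Let $m=H/(B+H)$. We say that the twins are *dormant* if $X'\le pX$ for all $X\in\{H,U,V_0,\dots,V_N\}$.

**Lemma 3.** *The twins are dormant at all times $k\le T$. At these times,*
$$p/2\le V_s\le1,\qquad U=1+\tilde O(\kappa),\qquad B+H=1+\tilde O(p). \tag{9}$$
*Moreover, $m_{k+1}-m_k=\tilde O(p)$ for $k<T$, and $p\sum_{k<T}c(m_k)\le\Psi(1)+o(1)$.*

*Proof.* Dormancy and (9) hold at time $0$. Fix $1\le\tau\le T$ and assume dormancy at all times $k<\tau$. We prove the estimates up to time $\tau$, with constants independent of $\tau$, and then deduce dormancy at time $\tau$.

**Step 1: a priori bounds.** Each of $B\rho_s$, $\mu_sU\rho_s$ and $V_s\rho_s$ lies in $[0,1]$. Also,
$$(1-pW)B\rho_*+(1-\delta p)H\rho_*=1-pW.$$
Dormancy gives $X/(X+X')\in[1/(1+p),1]$. Substituting these facts in (8) proves (9), and also $H\ge\delta p/2$, at times $1,\dots,\tau$.

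Up to time $\tau$, it follows that $\delta/2\le g_s\le3$, $\ \rho_s=\tilde O(1)$ and $\rho_*=1+\tilde O(p)$. In one step, $B$, $H$ and $m$ change by $\tilde O(p)$, and $g_s$ changes by $\tilde O(\kappa)$.

**Step 2: the slacks track their equilibria.** Fix $s$ and drop it from the notation. Let
$$\bar V=(1-g)_+,\qquad \Phi=V-\bar V\ln V\in[0,\,1+\ln(2/p)].$$
We have $(1-p)V\rho\le V^+\le V\rho+p$ and $-\ln\rho\le g+V-1$. Since $\bar V$ changes by $\tilde O(\kappa)$ in one step,
$$\Phi^+-\Phi\le(1-g-V)\Big(\frac V{g+V}-\bar V\Big)+\tilde O(\kappa).$$
If $g\ge1$, the product on the right is at most $-V^2/(g+V)$. If $g<1$, it equals $-g(V-\bar V)^2/(g+V)$. In both cases it is at most $-\frac\delta8(V-\bar V)^2$.

Summing over time gives $\sum_{k<\tau}(V_k-\bar V_k)^2=\tilde O(1/\kappa)$. By Cauchy–Schwarz,
$$p\sum_{k<\tau}|V_k-\bar V_k|=\tilde O(p^{1/4}).$$
Next, $|\rho-1/(g+\bar V)|\le|V-\bar V|/g^2$. The quantity $1-1/(g+\bar V)=(g-1)_+/g$ is a $1$-Lipschitz function of $g$, and $g_s=1+\mu_s-m+\tilde O(\kappa)$. Hence the errors
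$$\varepsilon_k=\sum_s\big|w_s(1-\rho_s^k)-f_s(m_k)\big|\qquad\text{satisfy}\qquad p\sum_{k<\tau}\varepsilon_k=\tilde O(p^{1/4}). \tag{10}$$

**Step 3: the hot mass.** Let $F=\sum_sw_s(1-\rho_s)=\tilde O(1)$. Divide the first two lines of (8) by $(B+H)\rho_*=1+\tilde O(p)$:
$$\frac{B^+}{(B+H)\rho_*}=(1-m)(1-pF)+\tilde O(p^2),\qquad\frac{H^+}{(B+H)\rho_*}=m+\delta p(1-m)+\tilde O(p^2).$$
It follows that $m^+-m=p\big(m(1-m)F+\delta(1-m)^2\big)+\tilde O(p^2)$, and so
$$m_{k+1}-m_k=p\,\xi(m_k)+\tilde O(p\varepsilon_k+p^2).$$
By Lemma 2 and Taylor's formula,
$$\Psi(m_{k+1})-\Psi(m_k)=p\,c(m_k)+\tilde O(p\varepsilon_k+p^2).$$
Summing and using (10) gives $p\sum_{k<\tau}c(m_k)\le\Psi(1)+o(1)$. Using (10) once more, together with Lemma 2,
$$C_\tau:=p\sum_{k<\tau}\sum_sw_s\mu_s(1-\rho^k_s)\le\frac{K_1}{1+\eta}+o(1). \tag{11}$$

**Step 4: the twins remain dormant.** By (8) and Step 1,
$$V'_{s,\tau}\le2E\,(2/p)^T.$$
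Similarly, $H_1'\le H_0'/H_0\le2E$, and so
$$H'_\tau\le2E\,\big(2/(\delta p)\big)^T.$$
Both bounds equal $\exp(-(2-o(1))\ell^2/p)$. They are therefore below $pV_{s,\tau}$ and $pH_\tau$, respectively.

For $U'$, let $\rho_U=1/(U+U')$ and $r_U=U^+/U$. By (8),
$$r_U-1=(1-\kappa W')(\rho_U-1)-\kappa\sum_sw_s\mu_s(1-\rho_s).$$
By (9), $r_U=1+\tilde O(\kappa)$. The gain of the holder up to time $\tau$ is thus $G^\tau_U=\tilde O(T\kappa^2)=\tilde O(1)$. Identity (3) gives
$$\sum_{k<\tau}(r_U^k-1)=\ln(U_\tau/U_0)+G_U^\tau=\tilde O(1).$$
Combining the last two displays,
$$\ln\frac{U'_\tau}{U'_0}=\sum_{k<\tau}\ln\rho^k_U\le\sum_{k<\tau}(\rho_U^k-1)=\frac{C_\tau/\kappa+\tilde O(1)}{1-\kappa W'}.$$
Since $U_0'\le2e^{-K_1/\kappa}$, inequality (11) yields
$$\ln U'_\tau\le-\frac1\kappa\Big(\frac{\eta K_1}{1+\eta}-o(1)\Big).$$
Hence $U'_\tau\le pU_\tau$, which completes the induction. ∎

### D.4 The limit

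The term $s=0$ gives $c(t)\ge\mu(\mu-t)_+/2$. By Lemmas 2 and 3,
$$p\sum_{k<T}(\mu-m_k)_+=O(1).$$
Since $pT\sim\ell$, there is a first time $\tau<T$ at which $m_\tau\ge\mu-\ell^{-1/2}$. As $m_0=o(1)$ and the steps are $o(1)$, we have $m_\tau=\mu+o(1)$. By (9), $H_\tau=\mu+o(1)$ and $B_\tau=1-\mu+o(1)$.

We now bound the terms of
$$\mathrm{KL}(x^\sharp\|x^\tau)=\frac1Z\sum_X\sigma_XX^\sharp\ln\frac{X^\sharp}{X_\tau}.$$

- The terms of $B$, $H$ and $U$ are $o(1)$.
- The term of $U'$ vanishes, since $x^\sharp$ gives this class no mass.
- The slacks contribute at most $\sum_s\sigma_{V_s}\ln(2/p)=\tilde O(p)$.
- By Lemma 3, $X+X'\le2$ up to time $T$. So $H'$ and $V'_s$ remain at least $2^{-T}/d\ge d^{-2}$, and by (6) they contribute at most $o(1)$.

Thus $\mathrm{KL}(x^\sharp\|x^\tau)=o(1)$. By (F3), $\mathrm{KL}(x^\sharp\|x^\infty)=o(1)$, and Pinsker's inequality gives $\|x^\infty-x^\sharp\|_1=o(1)$. The limit therefore has mass $\mu+o(1)$ on the $d^{o(1)}$ hot pixels. This proves Theorem 3(ii). ∎

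**Proof of Corollary 2.** For the flat start, $M=\ln d$. Theorem 3(i) gives, uniformly in $K$,
$$\mathrm{KL}(x^\infty\|x^0)\le(1-e^{-K})(1+o(1))\ln d\le K(1+o(1))\ln d.$$
Conversely, take the instance of Theorem 3(ii). The log-sum inequality, applied to the hot pixels and to their complement, gives
$$\mathrm{KL}(x^\infty\|x^0)\ge(\mu+o(1))\ln(d/d_H)-\ln2=(\mu+o(1))\ln d.$$
Letting $\mu\uparrow1-e^{-K_0}$ proves the first statement.

These instances have $K\le K_0$, and $K>0$ by the upper bound. So the supremum of the ratio is at least $\big((1-e^{-K_0})/K_0-o(1)\big)\ln d$ for each $K_0>0$. Letting $K_0\to0$ proves the second statement. ∎
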